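\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{lemmaa}{Lemma A}
\newtheorem*{lemmab}{Lemma B}

\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mM}{{\mathcal M}}
\newcommand{\mV}{{\mathcal V}}
\newcommand{\mX}{{\mathcal X}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{TV}}
\newcommand{\vol}{\operatorname{vol}}

\title{Heavy traffic insensitivity for proportionally fair networks\\ with completely monotone document sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

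\begin{abstract}
We consider a proportionally fair bandwidth sharing network with Poisson arrivals, in heavy traffic, where every route crosses a bottleneck. Document sizes are completely monotone, that is, arbitrary mixtures of exponential distributions, and only their means need be finite. This allows Pareto (Lomax) sizes of infinite variance. We prove that the stationary distribution approaches an explicit insensitive distribution in total variation, at a polynomial rate which is uniform over all such size distributions. When the bottleneck constraints are linearly independent, the explicit distribution is that of the spinning, or store-and-forward, network. The proof rests on an entropy inequality for general allocation policies, in which the document size distributions appear only through the traffic intensities.
\end{abstract}

\section{Introduction}
We prove that a heavily loaded proportionally fair network is asymptotically insensitive within a class of document size distributions that includes Pareto distributions of infinite variance.

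A bandwidth sharing network \cite{MaRo00} is \emph{insensitive} if the stationary distribution of the numbers of documents in transfer depends on document sizes only through their means. An important example is the spinning network, also called the store-and-forward network. Its insensitivity was proved for phase-type sizes by Bonald and Prouti\`ere \cite{BoPr04} and holds for general sizes by a result of Zachary \cite{Za07}. Walton \cite{Wa11} obtains this network as the flow level limit of multi-class queueing networks, and derives its insensitivity from theirs. The standard model of congestion control, however, is proportional fairness \cite{Ke97}, which is insensitive only on special topologies \cite{BoPr03}. The two allocations agree in the limit of many documents \cite{Wa09}. It is therefore natural to ask whether a congested proportionally fair network inherits the stationary distribution of the spinning network.

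For exponential sizes, and finite mixtures of them, Kang, Kelly, Lee and Williams \cite{KKLW09} found a diffusion limit with a product form stationary distribution. They assumed linearly independent constraints and local traffic at each link. Kelly, Massouli\'e and Walton \cite{KMW09} conjectured the limiting stationary distribution by comparison with product form networks, and showed that the product form can fail without linear independence. Ye and Yao \cite{YeYa12} removed the local traffic condition, and Shah, Tsitsiklis and Zhong \cite{STZ14} proved convergence of stationary distributions for exponential sizes. Vlasiou, Zhang and Zwart \cite{VZZ26} extended the diffusion limit to a class of phase-type sizes, and Wang, Maguluri, Srikant and Ying \cite{WMSY22} proved the corresponding stationary result.

All of these results concern light-tailed sizes. As the introduction to the preprint version of \cite{VZZ26} points out, they leave open the case of infinite variance, which is the case suggested by measurements of file sizes. With infinite variance the workload has no Brownian approximation, and it ceases to determine the numbers of documents; see Remark \ref{rem:work}.

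We settle the stationary problem for \emph{completely monotone} sizes of finite mean, in networks where every route crosses a bottleneck. This class is a standard model of long-tailed traffic \cite{FeWh98}. It contains the Pareto (Lomax) distributions of every index $\alpha>1$ and the Weibull distributions of shape at most one. Convergence holds in total variation for the unscaled state, residual sizes included, and with a rate. We require neither local traffic nor linear independence. As far as we know, convergence in total variation and the limit for general dependent constraints are new even for exponential sizes.

Complete monotonicity is a real restriction of the proof. We do not treat general sizes of finite mean, and our results do not contain the phase-type results of \cite{VZZ26,WMSY22}. Nor do we prove a limit theorem for sample paths.

\subsection{An informal description of the results}
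A stationary spinning network can be sampled in three stages. Each link draws an independent exponential price, with rate equal to its spare capacity. Each route then draws a Poisson number of documents, with mean equal to its load times the total price of its links. Finally, each document draws an independent residual size from its equilibrium distribution.

Suppose that sizes are completely monotone, that every route crosses a bottleneck, and that the spare capacities of the bottlenecks are proportional to $\eps$. Theorem \ref{thm:main} says that this recipe, applied to the bottlenecks, also samples a stationary proportionally fair network. The error in total variation is $O(\eps^{1/(4d+6)})$, where $d$ is the rank of the bottleneck constraints. If these constraints are linearly dependent, the first stage changes: the vector of route prices has an exponential density on the cone of its possible values. In the independent case we obtain, for the number $N_i$ of documents on route $i$,
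\begin{equation}\label{eq:mean}
\bE N_i\sim\rho_i\sum_{j\text{ a bottleneck}}\frac{A_{ji}}{C_j-\sum_rA_{jr}\rho_r}\qquad\text{as }\eps\to0 .
\end{equation}
Here $A$ is the link--route matrix, $C$ gives the capacities and $\rho$ the loads.

The difficulty is that a heavy tail creates documents on every time scale, so our estimates must not involve time scales at all. We obtain such an estimate from a static optimisation problem. For a function $U$ of the state, we maximise $U$ minus a random cost built from Poisson processes. The probability that a state is optimal is at most an explicit weight times $e^{-LU}$, where $L$ is the generator of the network. The rates at which the different documents arrive and depart are all absorbed into $LU$. We then choose $U$ so that the optimal state has, approximately, the stationary distribution, and average. The result is Theorem \ref{thm:compare}, which bounds a relative entropy by the logarithm of the total weight. For proportional fairness, Laplace's method shows that this total tends to one.

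The argument is a Poisson counterpart of the Alexandrov--Bakelman--Pucci covering argument \cite{Ca08} and of transport proofs of logarithmic Sobolev inequalities \cite{CE02,OtVi00}. With one exponential route and a deterministic price, the inequality is closely related to Wu's inequality for the Poisson distribution \cite{Wu00}. We choose $U$ by a variant of the convex minimisation used in semi-discrete transport \cite{AHA98}.

\subsection{Organisation}
Section \ref{sec:notation} fixes notation. Section \ref{sec:model} defines the flow level model, the class of document sizes and the spinning network. Section \ref{sec:compare} proves the entropy inequality, and Section \ref{sec:conv} proves the main convergence result. Section \ref{sec:insens} deduces the insensitive limits of the numbers of documents and of their means.

\section{Notation and network structure}\label{sec:notation}
The network has a finite set of \emph{links} $\mJ$ and a finite set of \emph{routes} $\mI$, with $I=|\mI|$. Link $j$ has capacity $C_j>0$. A unit of bandwidth on route $i$ uses $A_{ji}\geq0$ units of capacity at link $j$, and no column of $A=(A_{ji})$ is zero. A vector $n\in\bZ_+^I$ lists the numbers of documents in transfer on the routes.

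We write $|\cdot|$ for the Euclidean norm, and we put $t_+=\max(t,0)$, $0^0=1$ and $0\log0=0$. For probability measures $P$ and $P'$, we write $\dtv(P,P')=\sup_B|P(B)-P'(B)|$, and $D(P\|P')$ denotes relative entropy. We use Pinsker's inequality $\dtv\leq\sqrt{D/2}$ and the bound
\begin{equation}\label{eq:gibbs}
\int f\,dP\leq D(P\|P')+\log\int e^f\,dP',\qquad f\geq0 .
\end{equation}

\section{Bandwidth sharing networks}\label{sec:model}
In this section we describe the networks that we wish to compare.

\subsection{Allocation policies and flow level models}
A \emph{policy} is a map $\Lambda:\bZ_+^I\to\bR_+^I$ such that $A\Lambda(n)\leq C$, and such that $\Lambda_i(n)>0$ exactly when $n_i>0$. The \emph{proportionally fair} policy $\Lambda^{PF}$ maximises $\sum_{i:n_i>0}n_i\log\Lambda_i$ subject to $A\Lambda\leq C$. The \emph{utility loss} of a policy $\Lambda$ is
\[
u(n)=\sum_{i:n_i>0}n_i\log\frac{\Lambda_i^{PF}(n)}{\Lambda_i(n)}\geq0 .
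\]

Documents arrive on the routes as independent Poisson processes of rates $\nu_i>0$. Their sizes are independent, and on route $i$ they are distributed as a positive random variable $X_i$ of finite mean $\mu_i^{-1}$. The traffic intensity of route $i$ is $\rho_i=\nu_i/\mu_i$. While the numbers in transfer are $n$, the residual size of each route $i$ document falls at rate $\Lambda_i(n)/n_i$. The document departs when its residual size reaches zero.

The \emph{flow level state} lists the residual sizes on each route in increasing order. It is a Markov process. From any state the network empties with positive probability, and it then stays empty for an exponential time. Hence there is at most one stationary distribution.

Given a measure $\omega$ on $\bZ_+^I$, we define a measure $\overline{\omega}$ on flow level states. Under $\overline\omega$, the vector $n$ has measure $\omega$. Given $n$, the residual sizes are drawn independently, with density $\mu_i\bP(X_i>y)$ on route $i$, and are then ordered.

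\subsection{Completely monotone document sizes}\label{sec:cm}
\begin{assumption}\label{as:cm}
Each $X_i$ has a finite mean and is completely monotone. That is, for some probability measure $G_i$ on $(0,\infty)$,
\[
\bP(X_i>y)=\int e^{-\theta y}\,G_i(d\theta),\qquad y\geq0 .
\]
\end{assumption}
For example, a gamma distribution $G_i$ gives the Pareto (Lomax) tail $(1+y/b)^{-\alpha}$. For $1<\alpha\leq2$ this has finite mean and infinite variance.

Under Assumption \ref{as:cm} we may give each document a \emph{type} $x=(i,\theta)$, conditional on which its size is exponential of rate $\theta$. We write $i(x)$ and $\theta_x$ for the two coordinates of $x$. Define a measure on types by
\[
\varrho(\{i\}\times d\theta)=\nu_i\theta^{-1}G_i(d\theta).
\]
Its mass on route $i$ is $\rho_i$, and $\int\theta_x\,\varrho(dx)=\sum_i\nu_i$. The types present form a finite counting measure $m$. It evolves as a non-explosive Markov jump process with generator
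\begin{equation}\label{eq:gen}
Lf(m)=\int\theta_x\big[f(m+e_x)-f(m)\big]\varrho(dx)-\int\theta_x\frac{\Lambda_{i(x)}(n)}{n_{i(x)}}\big[f(m)-f(m-e_x)\big]m(dx).
\end{equation}
Here $e_x$ is a unit mass at $x$ and $n$ is the vector of route totals of $m$.

Suppose that we take a stationary distribution of \eqref{eq:gen} and give each type $x$ document an independent exponential residual size of rate $\theta_x$. By the memoryless property, we obtain a stationary distribution of the flow level state.

\subsection{Spinning networks}\label{sec:spin}
For a probability measure $\gamma$ on $\bR_+^I$, define the mixed Poisson distribution
\begin{equation}\label{eq:mixed}
\pi_\gamma(n)=\int\prod_{i\in\mI}e^{-\rho_iq_i}\frac{(\rho_iq_i)^{n_i}}{n_i!}\,\gamma(dq).
\end{equation}
We think of $q_i$ as the price of route $i$.

The spinning network with constant service rates $C_j$ uses the policy $\Lambda^{SN}_i(n)=B_{n-e_i}/B_n$, where
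\[
B_n=\sum_{(k_{ji}):\,\sum_jk_{ji}=n_i}\ \prod_{j}\Big[\frac{k_j!}{C_j^{k_j}}\prod_i\frac{A_{ji}^{k_{ji}}}{k_{ji}!}\Big]
=\int_{p\geq0}\prod_i\frac{(A^{T}p)_i^{n_i}}{n_i!}\prod_jC_je^{-C_jp_j}\,dp
\]
and $k_j=\sum_ik_{ji}$. The second equality follows from the multinomial theorem; such integral representations go back to McKenna and Mitra \cite{McMi82}. When $A\rho<C$, the stationary distribution of the spinning network is $\overline\omega$ with $\omega(n)\propto B_n\prod_i\rho_i^{n_i}$; see \cite[Section 6]{Wa11} or \cite{Za07}. Thus it equals $\overline{\pi_\gamma}$, where $\gamma$ is the law of $A^Tp$ and the $p_j$ are independent exponential variables of rates $C_j-(A\rho)_j$. We use this fact only to interpret our results.

\section{Comparison of flow level models with mixed Poisson distributions}\label{sec:compare}
This section does not involve heavy traffic or proportional fairness.

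\subsection{A dominating measure}
Fix a policy $\Lambda$ and a probability measure $\gamma$ on $\bR_+^I$. Define
\begin{equation}\label{eq:sharp}
\begin{gathered}
\Psi(n)=\sup_{\xi\in\bR^I}\int e^{-\rho\cdot q-\Lambda(n)\cdot\xi}\prod_{i\in\mI}(q_i+\xi_i)_+^{n_i}\,\gamma(dq),\\
\pi^\sharp(n)=\Psi(n)\prod_{i\in\mI}\frac{\rho_i^{n_i}}{n_i!},\qquad Z=\sum_{n\in\bZ_+^I}\pi^\sharp(n).
\end{gathered}
\end{equation}
Taking $\xi=0$ shows that $\pi^\sharp\geq\pi_\gamma$, so $Z\geq1$. These quantities depend on the arrival rates and document sizes only through $\rho$.

For example, take a single processor sharing queue of unit capacity and load $\rho<1$, and let $\gamma$ be exponential of rate $1-\rho$. Then $\Psi(n)=(1-\rho)\,n!$, so that $\pi^\sharp(n)=(1-\rho)\rho^n$ and $Z=1$. In this case the next theorem recovers the stationary distribution exactly.

\subsection{Theorem and proof}
\begin{theorem}\label{thm:compare}
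Suppose that Assumption \ref{as:cm} holds and that $Z<\infty$. Then the flow level model has a unique stationary distribution $P$, and
\begin{equation}\label{eq:entropy}
D\big(P\,\big\|\,\overline{\pi^\sharp}/Z\big)\leq\log Z .
\end{equation}
Consequently,
\begin{equation}\label{eq:tv}
\dtv(P,\overline{\pi_\gamma})\leq\sqrt{(Z-1)/2}+(Z-1).
\end{equation}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:compare}}]
The proof has four parts. In the first three, the set of types $\mX$ is finite, with masses $\varrho_x>0$. Then \eqref{eq:gen} defines an irreducible chain on $\bZ_+^{\mX}$. We extend $\pi^\sharp$ to this space by
\[
\pi^\sharp(m)=\Psi(n)\prod_{x\in\mX}\frac{\varrho_x^{m_x}}{m_x!}.
\]
This amounts to giving the route $i$ documents independent types with probabilities $\varrho_x/\rho_i$, so the total mass is still $Z$. The fourth part treats general mixtures.

\medskip\noindent\textbf{A random maximisation problem:}\\
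Let $q$ have law $\gamma$. For each $x\in\mX$, let $T_{x,1}<T_{x,2}<\cdots$ be the points of a Poisson process of rate $\varrho_x$ on $(0,\infty)$. Take all of these objects to be independent. Define the random cost
\[
H(m)=\sum_{x\in\mX}\frac1{\theta_x}\sum_{k=1}^{m_x}\big(T_{x,k}-q_{i(x)}\big).
\]
Almost surely, $H(m)\to\infty$ as $|m|\to\infty$. So, for a bounded function $U$, the set $\mM(U)$ of maximisers of $U-H$ is almost surely finite and non-empty.

\begin{lemmaa}
For every bounded $U$ and every $m\in\bZ_+^{\mX}$,
\[
\bP\big(m\in\mM(U)\big)\leq\pi^\sharp(m)\,e^{-LU(m)} .
\]
\end{lemmaa}
\noindent\textit{Proof of Lemma A.}
Put $b_x=\theta_x[U(m+e_x)-U(m)]$. Put $a_x=\theta_x[U(m)-U(m-e_x)]$ if $m_x\geq1$, and $a_x=0$ otherwise. If $m\in\mM(U)$, then comparison with the states $m\pm e_x$ shows that, for every $x$,
\[
T_{x,m_x+1}\geq q_{i(x)}+b_x,\qquad\text{and}\qquad T_{x,m_x}\leq q_{i(x)}+a_x\quad\text{if }m_x\geq1 .
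\]
For $k\geq1$, the pair $(T_{x,k},T_{x,k+1})$ has density $\varrho_x^{k+1}t^{k-1}e^{-\varrho_xt'}/(k-1)!$ on $0<t<t'$. Dropping the constraint $t<t'$ gives, for all real $a$ and $b$,
\[
\bP(T_{x,k}\leq a,\ T_{x,k+1}\geq b)\leq\frac{(\varrho_xa_+)^k}{k!}e^{-\varrho_xb}.
\]
Also $\bP(T_{x,1}\geq b)\leq e^{-\varrho_xb}$. Conditioning on $q$, we obtain
\begin{equation}\label{eq:local}
\bP\big(m\in\mM(U)\big)\leq e^{-\sum_x\varrho_xb_x}\prod_x\frac{\varrho_x^{m_x}}{m_x!}\int e^{-\rho\cdot q}\prod_x(q_{i(x)}+a_x)_+^{m_x}\,\gamma(dq).
\end{equation}
Let $\xi_i=n_i^{-1}\sum_{x:i(x)=i}m_xa_x$ if $n_i>0$, and let $\xi_i=0$ otherwise. By \eqref{eq:gen},
\[
\sum_x\varrho_xb_x=LU(m)+\Lambda(n)\cdot\xi .
\]
Moreover, $\prod_{x:i(x)=i}(q_i+a_x)_+^{m_x}\leq(q_i+\xi_i)_+^{n_i}$. This is trivial when the left side vanishes, and otherwise it is the inequality of arithmetic and geometric means. Substituting these two facts into \eqref{eq:local} and using \eqref{eq:sharp} proves the lemma.
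\hfill$\lozenge$

\medskip\noindent\textbf{Constructing Lyapunov functions:}\\
We now choose $U$ so that each state is optimal with at least a prescribed probability. Lemma A turns this into a bound on $LU$.

\begin{lemmab}
Let $R$ be a strictly positive probability distribution on $\bZ_+^{\mX}$, and let $0<\eta<1$. There is a function $U:\bZ_+^{\mX}\to[0,\infty)$ such that
\begin{equation}\label{eq:drift}
LU(m)\leq\log\frac{\pi^\sharp(m)}{(1-\eta)R(m)}\qquad\text{for all }m.
\end{equation}
\end{lemmab}
\noindent\textit{Proof of Lemma B.}
Let $\Delta(m)=H(m)-\min H$, which is non-negative and almost surely finite. Fix a finite set $F\subset\bZ_+^{\mX}$. For $U\geq0$ vanishing outside $F$, define
\[
\Phi(U)=\bE\max_m\big[U(m)-\Delta(m)\big]-(1-\eta)\sum_mR(m)U(m).
\]
The maximum lies between $0$ and $\max U$, and $\Phi$ is continuous. If $U$ attains its largest value $a$ at $m\in F$, then
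\[
\Phi(U)\geq\bE\big(a-\Delta(m)\big)_+-(1-\eta)a=(\eta-o(1))\,a\qquad\text{as }a\to\infty .
\]
So $\Phi$ has a minimiser $U_F$.

Let $W$ be a function vanishing outside $F$ such that $U_F+tW\geq0$ for small $t>0$. The right derivative of $\Phi(U_F+tW)$ at $t=0$ is non-negative. By bounded convergence, this says that
\[
\bE\max_{m\in\mM(U_F)}W(m)\geq(1-\eta)\sum_mR(m)W(m).
\]
First take $W$ to be the indicator of a state $m\in F$. Then $\bP(m\in\mM(U_F))\geq(1-\eta)R(m)$. By Lemma A, the function $U_F$ satisfies \eqref{eq:drift} at every $m\in F$.

Next take $W=-\mathbf 1_{\{U_F>0\}}$. We find that, with probability at least $\eta$, some $m'\in\mM(U_F)$ has $U_F(m')=0$. On this event, $U_F(m)-\Delta(m)\leq-\Delta(m')\leq0$ for every $m$. Thus
\[
\bP\big(\Delta(m)\geq U_F(m)\big)\geq\eta .
\]
The law of $\Delta(m)$ does not depend on $F$. So, for each $m$, the values $U_F(m)$ are bounded uniformly in $F$.

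Let $F$ increase to $\bZ_+^{\mX}$, and take a subsequence along which $U_F$ converges pointwise. Since $LU(m)$ involves finitely many values of $U$, the limit satisfies \eqref{eq:drift} everywhere.
\hfill$\lozenge$

\medskip\noindent\textbf{The entropy bound for finitely many types:}\\
Since $\pi^\sharp$ is summable, we can choose a strictly positive probability distribution $R$ with $\pi^\sharp(m)/R(m)\to0$ as $|m|\to\infty$. Lemma B then gives $U\geq0$ with $LU\leq-1$ outside a finite set. By Foster's criterion the chain is positive recurrent. Let $\Pi$ be its stationary distribution.

Apply Lemma B again, now with $R=\Pi$, and let $g$ denote the right side of \eqref{eq:drift}. Note that $\sum\Pi g_+\leq\sum\Pi e^g=Z/(1-\eta)<\infty$. Start the chain $M$ at $0$, and let $\tau$ be the time of its first return to $0$. Let $\tau_k$ be the minimum of $\tau$, $k$ and the first time that $|M|>k$. Dynkin's formula gives
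\[
\bE U(M(\tau_k))-U(0)\leq\bE\int_0^{\tau_k}g(M(t))\,dt .
\]
Almost surely $\tau_k=\tau$ for all large $k$. As $U\geq0$, Fatou's lemma shows that the lower limit of the left side is non-negative. By monotone convergence, applied to the positive and negative parts of $g$, the right side tends to $\bE\tau\sum\Pi g$. Hence $\sum\Pi g\geq0$. Letting $\eta\to0$ gives $\sum\Pi\log(\Pi/\pi^\sharp)\leq0$, that is,
\begin{equation}\label{eq:finite}
D(\Pi\,\|\,\pi^\sharp/Z)\leq\log Z .
\end{equation}

\medskip\noindent\textbf{General mixtures:}\\
Let $\widehat\Pi$ be the following distribution on counting measures. The vector $n$ has law $\pi^\sharp/Z$, and the route $i$ documents have independent types, drawn from the normalised restriction of $\varrho$ to route $i$.

Let $L_k$ be the generator \eqref{eq:gen} with the same measure $\varrho$, but with $\theta_x$ replaced by
\[
\theta^{(k)}_x=\min\big(k,\lceil k\theta_x\rceil/k\big).
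\]
The pair $(i(x),\theta_x^{(k)})$ divides the types into finitely many cells, and we discard cells of zero mass. The numbers of documents in the cells form a chain of the kind just treated. Its traffic intensities are $\rho$, so it has the same $\Psi$ and $Z$. Take its stationary distribution, and draw the types in each cell independently from the normalised restriction of $\varrho$. Types within a cell do not affect the dynamics, so this gives a stationary distribution $\Pi_k$ of $L_k$. Given the numbers in the cells, $\Pi_k$ and $\widehat\Pi$ agree. Hence \eqref{eq:finite} gives $D(\Pi_k\|\widehat\Pi)\leq\log Z$.

The densities $d\Pi_k/d\widehat\Pi$ are therefore uniformly integrable. By the Dunford--Pettis theorem there is a probability measure $\Pi$ such that, along a subsequence, $\int f\,d\Pi_k\to\int f\,d\Pi$ for every bounded measurable $f$. By lower semicontinuity, $D(\Pi\|\widehat\Pi)\leq\log Z$.

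We check that $\Pi$ is stationary for $L$. Let $|f|\leq1$ and let $b<k$ be integers. Write $L^b$ and $L^b_k$ for the generators with the departures of types $\theta_x>b$ omitted. Since $\Lambda$ is bounded and $\int|\theta^{(k)}_x-\theta_x|\varrho(dx)\to0$, the functions $L_k^bf$ converge uniformly to the bounded function $L^bf$. Under $\Pi_k$, each cell has equal mean rates of arrival and departure, and $\int L_kf\,d\Pi_k=0$. Therefore
\[
\Big|\int L^bf\,d\Pi\Big|=\lim_k\Big|\int L_k^bf\,d\Pi_k\Big|\leq2\int_{\theta_x>b}\theta_x\,\varrho(dx).
\]
In the same way, the mean departure rate of types $\theta_x\leq b$ under $\Pi$ is at most $\sum_i\nu_i$. Letting $b\to\infty$, we see that $\Pi$ has a finite mean jump rate and that $\int Lf\,d\Pi=0$ for all bounded measurable $f$. As the process is non-explosive, $\Pi$ is stationary.

Now attach exponential residual sizes, as in Section \ref{sec:cm}, and forget the types. This maps $\Pi$ to the unique stationary distribution $P$. It maps $\widehat\Pi$ to $\overline{\pi^\sharp}/Z$, because
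\[
\frac1{\rho_i}\int\theta e^{-\theta y}\,\nu_i\theta^{-1}G_i(d\theta)=\mu_i\bP(X_i>y).
\]
A Markov kernel cannot increase relative entropy, so \eqref{eq:entropy} follows.

Finally, $\pi^\sharp\geq\pi_\gamma$ implies $\dtv(\pi^\sharp/Z,\pi_\gamma)\leq1-1/Z\leq Z-1$. Together with Pinsker's inequality, this proves \eqref{eq:tv}.
\end{proof}

\section{Convergence of proportionally fair networks in heavy traffic}\label{sec:conv}
We now choose $\gamma$ so that $Z$ tends to one.

\subsection{Limit and prelimit parameters}
Fix $\rho^*\in(0,\infty)^I$ with $A\rho^*\leq C$. The \emph{bottlenecks} are the links in $\mJ^*=\{j:(A\rho^*)_j=C_j\}$.

\begin{assumption}\label{as:ht}
Every route $i$ has $A_{ji}>0$ for some $j\in\mJ^*$. The traffic intensities are $\rho=\rho^*-\eps s$, where $\eps>0$ is small and $s\in\bR^I$ is a fixed vector with $(As)_j>0$ for all $j\in\mJ^*$.
\end{assumption}

Subject to this, the arrival rates and size distributions may vary with $\eps$ in any way. The cone of route prices is
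\[
\mK=\{A^Tp:\ p\geq0,\ p_j=0\text{ for }j\notin\mJ^*\}.
\]
Let $\mV$ be its linear span. The dimension $d$ of $\mV$ is the rank of the bottleneck rows of $A$. Integrals and volumes on $\mV$ refer to $d$-dimensional Lebesgue measure. By Assumption \ref{as:ht}, the ratio $s\cdot q/|q|$ has a positive lower bound on $\mK\setminus\{0\}$. So we may define the probability measures
\begin{equation}\label{eq:gamma}
\gamma_\eps(dq)=\frac{\eps^d}{\beta}e^{-\eps s\cdot q}\mathbf 1_{\mK}(q)\,dq,\qquad\text{where}\quad\beta=\int_{\mK}e^{-s\cdot q}\,dq .
\end{equation}
Let $\pi^{(\eps)}$ be the distribution \eqref{eq:mixed} with $\gamma=\gamma_\eps$ and $\rho=\rho^*-\eps s$.

Suppose that the bottleneck rows of $A$ are linearly independent. Then, under $\gamma_\eps$, we have $q=A^Tp$, where the $p_j$, $j\in\mJ^*$, are independent exponential variables of rates $\eps(As)_j=C_j-(A\rho)_j$. By Section \ref{sec:spin}, $\overline{\pi^{(\eps)}}$ is then the stationary distribution of the spinning network formed from the bottlenecks.

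\subsection{Theorem and proof}
The proof applies equally to policies that are only approximately proportionally fair, so we state the result for these.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:cm} and \ref{as:ht} hold. Let $\Lambda$ be a policy whose utility loss is bounded by a constant $\bar u$. There are constants $\eps_0>0$ and $\kappa<\infty$, depending only on $A$, $C$, $\rho^*$, $s$ and $\bar u$, with the following property. For $\eps\leq\eps_0$, the flow level model has a unique stationary distribution $P^{(\eps)}$, and
\[
\dtv\big(P^{(\eps)},\overline{\pi^{(\eps)}}\big)\leq\kappa\,\eps^{1/(4d+6)}+\kappa\Big(\sum_n\pi^{(\eps)}(n)u(n)\Big)^{1/2}.
\]
In particular, under proportional fairness the distance is at most $\kappa\,\eps^{1/(4d+6)}$, for all completely monotone document sizes of finite mean.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
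Throughout, $\eps$ is sufficiently small. Constants, including those implied by $\lesssim$ and $O(\cdot)$, depend only on $A$, $C$, $\rho^*$, $s$ and $\bar u$. Put
\[
\delta=\eps^{1/(2d+2)},\qquad\ell=\big(\log(1/\eps)\big)^2,\qquad r=\ell^2\eps^{-1/2}.
\]
We apply Theorem \ref{thm:compare} with $\gamma=\gamma_{(1+\delta)\eps}$. The extra factor $1+\delta$ is needed to control states with empty routes.

We first rewrite $\pi^\sharp$ and discard the states that are far from typical. We then attach a price vector to each remaining state. States with prices near the boundary of $\mK$ have small total weight, and on the others we compare $\pi^\sharp$ with $\pi^{(\eps)}$ directly. We omit the argument $n$ from $\Lambda(n)$ and $\Lambda^{PF}(n)$.

\medskip\noindent\textbf{Rewriting the dominating measure:}\\
Let $h(z)=z_+e^{1-z}$, so that $0\leq h\leq1$. For $k\geq1$ and $b>0$ we have $t_+^ke^{-bt}=(k/b)^ke^{-k}h(bt/k)^k$. Substituting this into \eqref{eq:sharp} and \eqref{eq:mixed} gives
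\begin{equation}\label{eq:factor}
\pi^\sharp(n)=(1+\delta)^de^{u(n)}a(n)v(n),\qquad\pi^{(\eps)}(n)=a(n)v_0(n),
\end{equation}
where
\begin{align}
a(n)&=\frac{\eps^d}{\beta}\prod_{i:n_i>0}\frac{n_i^{n_i}e^{-n_i}}{n_i!}\Big(\frac{\rho_i}{\Lambda^{PF}_i}\Big)^{n_i},\notag\\
v(n)&=\sup_{\xi}\int_{\mK}e^{-(\rho^*-\Lambda)\cdot q}\,e^{-\delta\eps s\cdot q}\prod_{i:n_i>0}h\Big(\frac{\Lambda_i(q_i+\xi_i)}{n_i}\Big)^{n_i}dq,\label{eq:v}\\
v_0(n)&=\int_{\mK}e^{-(\rho^*-\Lambda^{PF})\cdot q}\prod_{i:n_i>0}h\Big(\frac{\Lambda^{PF}_iq_i}{n_i}\Big)^{n_i}dq.\notag
\end{align}
For $q=A^Tp\in\mK$ and any policy,
\begin{equation}\label{eq:feas}
(\rho^*-\Lambda)\cdot q=\sum_{j\in\mJ^*}p_j\big(C_j-(A\Lambda)_j\big)\geq0 .
\end{equation}
So each factor of the integrand in \eqref{eq:v} is at most one, and $v(n)\lesssim(\delta\eps)^{-d}$.

Define
\[
\Gamma(n)=\sum_{i:n_i>0}n_i\log\frac{\Lambda_i^{PF}}{\rho_i^*}\geq0 .
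\]
The vector with coordinates $e^{2c\eps}\rho_i^2/\rho_i^*$ equals $\rho^*-2\eps(s-c\rho^*)+O(\eps^2)$. Fix $c\in(0,1)$ so small that this vector satisfies the capacity constraints for all small $\eps$. The optimality of $\Lambda^{PF}$ then gives
\[
\Gamma(n)\geq2\sum_in_i\log(\rho_i/\rho_i^*)+2c\eps|n|.
\]
Together with Stirling's formula, this shows that
\begin{equation}\label{eq:a}
a(n)\lesssim\eps^d\,e^{-\Gamma(n)/2-c\eps|n|}\prod_{i:n_i>0}n_i^{-1/2}.
\end{equation}

Call $n$ \emph{remote} if $\Gamma(n)>\ell$ or $|n|>\ell/\eps$. From \eqref{eq:factor}, \eqref{eq:a} and the bound on $v(n)$,
\begin{equation}\label{eq:remote}
\sum_{n\text{ remote}}\pi^\sharp(n)e^{c\eps|n|/2}\lesssim\delta^{-d}e^{-c\ell/4}\sum_ne^{-c\eps|n|/4}\lesssim\delta^{-d}\eps^{-I}e^{-c\ell/4}\lesssim\eps .
\end{equation}

\medskip\noindent\textbf{Prices:}\\
Let $n$ be a state that is not remote. Choose Lagrange multipliers $p^*\geq0$ for the problem defining $\Lambda^{PF}$, and put $q^*=A^Tp^*$. Then $\Lambda_i^{PF}=n_i/q_i^*$ when $n_i>0$, and $p^*_j=0$ at every link that is not fully used. In particular, $p^*\cdot C=\sum_in_i$. Writing $z_i=\Lambda_i/\Lambda^{PF}_i$, we obtain the identities
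\begin{align*}
\Gamma(n)&=\sum_i\Big[n_i\log\frac{n_i}{\rho_i^*q_i^*}-n_i+\rho^*_iq_i^*\Big]+p^*\cdot(C-A\rho^*),\\
u(n)&=\sum_{i:n_i>0}n_i\big(z_i-1-\log z_i\big)+p^*\cdot(C-A\Lambda).
\end{align*}
Every term on the right sides is non-negative. We use the elementary inequality
\begin{equation}\label{eq:elem}
z-1-\log z\geq(\sqrt z-1)^2,\qquad z>0 .
\end{equation}

The first identity gives $(\sqrt{n_i}-\sqrt{\rho_i^*q_i^*})^2\leq\ell$ for every $i$, and $p_j^*\lesssim\ell$ for $j\notin\mJ^*$. Let $\hat q=\hat q(n)\in\mK$ be obtained from $q^*$ by setting these last multipliers to zero. Then
\begin{equation}\label{eq:close}
|n_i-\rho_i^*q_i^*|+|n_i-\rho_i^*\hat q_i|\lesssim\sqrt{\ell n_i}+\ell,\qquad i\in\mI .
\end{equation}
For $n_i>0$, the second identity gives $z_i-1-\log z_i\leq\bar u/n_i$. So $z_i$ is bounded away from zero and infinity, and $|z_i-1|\lesssim n_i^{-1/2}$. Put $w_i=n_i/\Lambda_i=q_i^*/z_i$. Then
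\begin{equation}\label{eq:w}
w_i=q_i^*\big(1+O(n_i^{-1/2})\big)\qquad\text{and}\qquad w_i\lesssim\ell n_i .
\end{equation}

For a given $\xi$, let $S$ be the set of $q\in\mK$ at which the integrand in \eqref{eq:v} is at least $e^{-\ell}$. Outside $S$ the integrand is at most $e^{-\ell/2}e^{-\delta\eps s\cdot q/2}$. So the integral over $\mK\setminus S$ is at most $\eps$, uniformly in $\xi$. On $S$, each factor of the integrand is at least $e^{-\ell}$. Using \eqref{eq:elem}, we find that every $q\in S$ satisfies
\begin{equation}\label{eq:S}
\begin{gathered}
0\leq(\rho^*-\Lambda)\cdot q\leq\ell,\qquad|q|\lesssim\frac{\ell}{\delta\eps},\\
\Big|\frac{q_i+\xi_i}{w_i}-1\Big|\leq2\sqrt{\frac{\ell}{n_i}}+\frac\ell{n_i}\quad\text{whenever }n_i>0 .
\end{gathered}
\end{equation}

Within $\mV$, the polyhedral cone $\mK$ is defined by finitely many inequalities $\lambda(q)\geq0$, where each $\lambda$ is a linear functional of norm one. Call these the facet functionals. A state that is not remote is a \emph{bulk} state if all $n_i$ are positive and $\lambda(\hat q)>r$ for every facet functional. Otherwise it is an \emph{edge} state.

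\medskip\noindent\textbf{Edge states:}\\
Let $n$ be an edge state, and let $E=\{i:n_i=0\}$. We assign to $n$ a functional $\lambda$ on $\mV$.
\begin{itemize}
\item If $E$ is empty, let $\lambda$ be a facet functional with $\lambda(\hat q)\leq r$.
\item If $E$ is not empty, let $\lambda(q)=\sum_{i\in E}\rho_i^*q_i$. This is non-zero on $\mV$ because every route crosses a bottleneck. By \eqref{eq:close}, $\lambda(\hat q)\lesssim\ell$.
\end{itemize}
In both cases $0\leq\lambda(\hat q)\leq r$, and the pair $(E,\lambda)$ belongs to a finite set that does not depend on $\eps$. Define the convex body
\[
\Omega(n)=\big\{y\in\mV:\ |y_i|\leq\sqrt{n_i}\text{ for }i\notin E,\quad|\lambda(y)|\leq\eps^{-1/2},\quad|y|\leq\eps^{-1}\big\}.
\]

Let $y$ be the difference of two points of $S$. By \eqref{eq:w} and \eqref{eq:S}, we have $|y|\lesssim\ell/(\delta\eps)$ and
\[
|y_i|\lesssim\ell^2\sqrt{n_i}\leq\ell^3\eps^{-1/2},\qquad i\notin E .
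\]
It follows that $|\lambda(y)|\lesssim\ell^3\eps^{-1/2}$. This is immediate if $E$ is empty. Otherwise $\Lambda_i=0$ for $i\in E$, so that
\[
\lambda(y)=(\rho^*-\Lambda)\cdot y-\sum_{i\notin E}(\rho_i^*-\Lambda_i)y_i ,
\]
and the first term has modulus at most $\ell$ by \eqref{eq:S}. Thus $S$ lies in a translate of $O(\ell^3/\delta)\,\Omega(n)$. The volume of $\Omega(n)$ is bounded away from zero, so the integral over $\mK\setminus S$ may be absorbed, and
\begin{equation}\label{eq:vedge}
v(n)\lesssim(\ell^3/\delta)^d\vol\Omega(n).
\end{equation}

Now fix $(E,\lambda)$, and let $\sum'$ denote a sum over the edge states assigned this pair. We have
\begin{equation}\label{eq:cover}
{\sum_n}'\vol\Omega(n)\prod_{i\notin E}n_i^{-1/2}=\int_{\mV}{\sum_n}'\mathbf 1\{y\in\hat q(n)+\Omega(n)\}\prod_{i\notin E}n_i^{-1/2}\,dy .
\end{equation}
If $y\in\hat q(n)+\Omega(n)$, then by \eqref{eq:close}
\[
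|y|\lesssim\ell/\eps,\qquad|\lambda(y)|\leq2r,\qquad|n_i-\rho_i^*y_i|\lesssim\ell\sqrt{n_i}\quad\text{for }i\notin E.
\]
The first two conditions confine $y$ to a set of volume $O((\ell/\eps)^{d-1}r)$. For fixed $y$, any two values $k,k'$ of $n_i$ allowed by the third condition satisfy $|k-k'|\lesssim\ell(\sqrt k+\sqrt{k'})$, and so $|\sqrt k-\sqrt{k'}|\lesssim\ell$. The sum of $k^{-1/2}$ over these values is therefore $O(\ell)$. Hence the integrand in \eqref{eq:cover} is $O(\ell^I)$.

Combine this with \eqref{eq:factor}, \eqref{eq:a} and \eqref{eq:vedge}, and recall that $\delta^{d+1}=\eps^{1/2}$. We obtain
\begin{equation}\label{eq:edge}
\sum_{n\text{ edge}}\pi^\sharp(n)e^{c\eps|n|/2}\lesssim\eps^d\Big(\frac{\ell^3}{\delta}\Big)^d\ell^I\Big(\frac\ell\eps\Big)^{d-1}r=\ell^{4d+I+1}\delta .
\end{equation}

\medskip\noindent\textbf{Bulk states:}\\
Let $n$ be a bulk state. The ball in $\mV$ of radius $r$ about $\hat q$ lies in $\mK$. Each coordinate $q\mapsto q_i$ is non-zero on $\mV$ and non-negative on $\mK$, so $\hat q_i\gtrsim r$. By \eqref{eq:close},
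\[
n_i\gtrsim r\qquad\text{and}\qquad\Lambda_i^{PF}=\frac{n_i}{q_i^*}=\rho_i^*+O\big(\sqrt{\ell/r}\big).
\]
Hence no link outside $\mJ^*$ is fully used by $\Lambda^{PF}$, and so $q^*=\hat q$.

By \eqref{eq:feas}, the functional $q\mapsto(\rho^*-\Lambda^{PF})\cdot q$ is non-negative on $\mK$. By complementary slackness, it vanishes at $q^*$, which is in the relative interior of $\mK$. It therefore vanishes on all of $\mV$, and
\[
v_0(n)=\int_{\mK}\prod_ih(q_i/q_i^*)^{n_i}\,dq .
\]
Define a Euclidean norm on $\bR^I$, and a Gaussian integral, by
\[
\|y\|_n^2=\sum_i\frac{n_iy_i^2}{(q_i^*)^2},\qquad v_1(n)=\int_{\mV}e^{-\|y\|_n^2/2}\,dy .
\]
Note that $v_1(n)\gtrsim1$. Put $\zeta=\ell^{3/2}r^{-1/2}=\ell^{1/2}\eps^{1/4}$. For $|t|\lesssim\sqrt{\ell/n_i}$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
n_i\log h(1+t)=-n_it^2/2+O(\zeta).
\end{equation}

If $y\in\mV$ and $\|y\|_n^2\leq\ell$, then $|y|\lesssim\sqrt{\ell|n|}\leq\ell\eps^{-1/2}$, so $q^*+y\in\mK$. This ellipsoid carries all but a proportion $O(e^{-\ell/4})$ of the integral $v_1(n)$. By \eqref{eq:taylor},
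\[
v_0(n)\geq(1-O(\zeta))\,v_1(n).
\]
In the other direction, \eqref{eq:w}, \eqref{eq:S} and \eqref{eq:taylor} show that on $S$ the integrand in \eqref{eq:v} is at most
\[
\exp\big(-\|q+\xi-w\|_n^2/2+O(\zeta)\big).
\]
Split $\xi-w$ into its components in $\mV$ and orthogonal to $\mV$, with respect to $\|\cdot\|_n$. This shows that $\int_{\mV}e^{-\|q+\xi-w\|_n^2/2}dq\leq v_1(n)$ for every $\xi$. Hence $v(n)\leq(1+O(\zeta))v_1(n)+\eps$.

Since $\zeta\leq\ell\delta$, the two bounds and \eqref{eq:factor} give
\begin{equation}\label{eq:bulk}
\pi^\sharp(n)\leq\big(1+O(\ell\delta)\big)e^{u(n)}\pi^{(\eps)}(n)\qquad\text{for every bulk state }n.
\end{equation}

\medskip\noindent\textbf{Convergence in total variation:}\\
Add \eqref{eq:remote}, \eqref{eq:edge} and \eqref{eq:bulk}, and use $e^u\leq1+e^{\bar u}u$. Since $\ell^{4d+I+1}\delta\lesssim\eps^{1/(2d+3)}$, we find that
\begin{equation}\label{eq:Z}
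Z-1\lesssim\eps^{1/(2d+3)}+\sum_n\pi^{(\eps)}(n)u(n).
\end{equation}
In particular $Z$ is bounded. By Theorem \ref{thm:compare}, there is a unique stationary distribution, and $\dtv(P^{(\eps)},\overline{\pi_\gamma})\lesssim\sqrt{Z-1}$. Finally, $\gamma\leq(1+\delta)^d\gamma_\eps$, so
\[
\dtv\big(\overline{\pi_\gamma},\overline{\pi^{(\eps)}}\big)\leq\dtv(\gamma,\gamma_\eps)\leq1-(1+\delta)^{-d}\leq d\delta .
\]
The theorem follows from the triangle inequality.
\end{proof}

We have not tried to optimise the exponent $1/(4d+6)$.

\section{Insensitivity of proportional fairness}\label{sec:insens}
We now deduce the heavy traffic limit in its usual scaled form, together with convergence of means.

\begin{corollary}\label{cor:insens}
Suppose that Assumptions \ref{as:cm} and \ref{as:ht} hold. Let $N^{(\eps)}$ give the stationary numbers of documents under proportional fairness, and let $Q$ have density proportional to $e^{-s\cdot q}$ on $\mK$. Then, as $\eps\to0$,
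\[
\eps N^{(\eps)}\Rightarrow(\rho_i^*Q_i:i\in\mI)\qquad\text{and}\qquad\eps\,\bE N_i^{(\eps)}\to\rho_i^*\,\bE Q_i,\quad i\in\mI .
\]
These limits do not depend on the document size distributions. Moreover:
\begin{enumerate}
\item[a)] If the bottleneck rows of $A$ are linearly independent, then $Q_i=\sum_{j\in\mJ^*}A_{ji}p_j$, where the $p_j$ are independent exponential variables of rates $(As)_j$. In particular, \eqref{eq:mean} holds.
\item[b)] If $\rho=(1-\eps)\rho^*$, then $\eps\sum_iN^{(\eps)}_i$ converges in distribution to a gamma variable of shape $d$ and rate one, and its mean converges to $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under $\pi^{(\eps)}$, the coordinates of $n$ are conditionally independent Poisson variables of means $\rho_iQ_i/\eps$. By the law of large numbers, $\eps n$ has the stated limit under $\pi^{(\eps)}$. By Theorem \ref{thm:main}, so does $\eps N^{(\eps)}$.

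For the means we use the notation of the last proof. Choose $c_1\in(0,c/2]$ so small that
\[
\sum_n\pi^{(\eps)}(n)e^{c_1\eps|n|}\leq\bE\exp\Big(\frac{e^{c_1\eps}-1}{\eps}\,\rho\cdot Q\Big)
\]
stays bounded as $\eps\to0$. By \eqref{eq:remote}, \eqref{eq:edge} and \eqref{eq:bulk}, the sum $\sum_n\pi^\sharp(n)e^{c_1\eps|n|}$ is then bounded too. For $b>0$, apply \eqref{eq:gibbs} and \eqref{eq:entropy} with $f(n)=\frac12c_1\eps|n|\mathbf 1\{\eps|n|>b\}$. This gives
\[
\bE f(N^{(\eps)})\leq\log\sum_n\pi^\sharp(n)e^{f(n)}\leq\log\big(Z+O(e^{-c_1b/2})\big).
\]
By \eqref{eq:Z}, $Z\to1$. Therefore
\[
\lim_{b\to\infty}\limsup_{\eps\to0}\bE\big[\eps|N^{(\eps)}|\,;\ \eps|N^{(\eps)}|>b\big]=0,
\]
and the means converge.

Part a) is the observation following \eqref{eq:gamma}. In part b) we have $s=\rho^*$. The set $\{q\in\mK:\rho^*\cdot q\leq t\}$ has volume proportional to $t^d$, so $\rho^*\cdot Q$ has density proportional to $t^{d-1}e^{-t}$.
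\end{proof}

\begin{remark}
For independent constraints and a class of phase-type sizes, Wang et al.\ \cite{WMSY22} show that the mean in part b) converges to the number of bottlenecks. Corollary \ref{cor:insens} shows that, for completely monotone sizes and possibly dependent constraints, the number of bottlenecks is replaced by their rank.
\end{remark}

\begin{remark}\label{rem:work}
Theorem \ref{thm:main} also describes the workload, which is far from insensitive. Take proportional fairness with $\bP(X_i>y)=(1+y)^{-\alpha}$ and $1<\alpha<2$. Let $W_i^{(\eps)}$ be the stationary sum of the residual sizes on route $i$. Under $\overline{\pi^{(\eps)}}$, the residual sizes are independent with tail $(1+y)^{-(\alpha-1)}$. By the stable limit theorem and Theorem \ref{thm:main},
\[
\Big(\eps N_i^{(\eps)},\ \eps^{1/(\alpha-1)}W_i^{(\eps)}\Big)_{i\in\mI}\Rightarrow\Big(\rho_i^*Q_i,\ (\rho_i^*Q_i)^{1/(\alpha-1)}S_i\Big)_{i\in\mI}.
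\]
Here the $S_i$ are positive stable variables of index $\alpha-1$, independent of each other and of $Q$. So the workload is of a larger order than the number of documents, and in the limit it does not determine that number. The insensitive limit thus holds although the collapse onto workloads, on which \cite{KKLW09,VZZ26} rely, fails.
\end{remark}

\end{document}
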